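\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Exact solution of spin models with two scale interactions above the spin glass temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Composite Ising models superpose strong couplings on a sparse random graph and weak Gaussian couplings on the complete graph. We prove that, at all temperatures above the zero-field spin glass instability, their free energy is that of the best replica symmetric saddle point. The result holds for any connectivity distribution with a finite third moment, any bounded distribution of sparse couplings, dense couplings with a mean of either sign, and any uniform field. No convexity is assumed. The solution is used to study how the order of the ferromagnetic transition in this temperature range depends on connectivity. For unbiased or anti-ferromagnetically biased sparse couplings, and connectivities with all moments finite, the transition is continuous for every mixture of Poisson distributions, and discontinuous whenever an explicit coefficient is positive. For regular connectivity $C\ge3$ and non-random coupling strengths, with $\theta=\tanh\beta J^S$, it is discontinuous if and only if $C\theta^2(3+\theta)>(1+\theta)^3$. There is thus a tricritical point for each sign of the sparse coupling $J^S$.
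\end{abstract}

\maketitle

\section{Introduction}

Mean-field spin glasses are usually defined either on the complete graph, as in the Sherrington-Kirkpatrick (SK) model~\cite{SK}, or on a sparse random graph, as in the Viana-Bray (VB) model~\cite{VB}. Composite models contain both kinds of coupling, and allow the two to compete~\cite{HM,RS08}.

Raymond and Saad~\cite{RS09} studied these models by the replica method, and observed that the transition out of the paramagnet seems to depend on the connectivity profile of the sparse graph. For Poissonian connectivity they found only continuous transitions. For a dense ferromagnet opposed by anti-ferromagnetic links on a regular graph, the regular F-AF model, a linear analysis and small simulations suggested a discontinuous transition, which they could not locate. For the regular AF-F model, in which the signs are exchanged, they expected continuous transitions.

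The order of a transition cannot be decided by stability of the paramagnet alone. It depends on the free energy at every magnetization, and this has been missing for frustrated sparse models even above the spin glass temperature. The known results cover the following cases.

Guerra and Toninelli~\cite{GT} treated that whole temperature range for the VB model with symmetric couplings in zero field. Coja-Oghlan, Loick, Mezei and Sorkin~\cite{CLMS} located the transition of the regular anti-ferromagnet, also in zero field. Contraction arguments allow a field at sufficiently high temperature~\cite{Tal}, and Montanari and Ren~\cite{MR} compute free energies under a spectral condition on the couplings. Unconstrained ferromagnets are solved by correlation inequalities~\cite{DM}. Closest to the present work, Gheissari, Perkins and Yap~\cite{GPY} solved the ferromagnet at every fixed magnetization, down to the reconstruction threshold, on regular graphs with equal couplings. There the answer is the annealed one. Finally, the M\'ezard-Parisi formula has recently been proved for classes of Poissonian models~\cite{OAI,Pan} that satisfy the convexity needed for interpolation bounds~\cite{FL}. It is an infimum over hierarchical trial states, and does not by itself say when replica symmetry holds.

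In this paper the composite model is solved at all temperatures above the zero-field spin glass instability (Theorem~\ref{th:main}). The assumptions are that the sparse couplings are bounded and that the connectivity has a finite third moment. Without the dense part, the theorem covers in this range the VB model in any uniform field and with any ferromagnetic bias, as well as the ferromagnet at fixed magnetization on irregular graphs. Theorems~\ref{th:order} and~\ref{th:regular} then address the order of the transition. They confirm the sensitivity to connectivity proposed in~\cite{RS09}, and locate the discontinuous transition of the regular F-AF model. They also show that the regular AF-F model has one.

The proof has two parts. For the upper bound, the symmetrized relative entropy between the two conditionings of a spin is shown to contract under the cavity step. This quantity was used for reconstruction on trees by K\"ulske and Formentin~\cite{KF}. The observation made here is that stochastic stability~\cite{AC} makes it additive, on average, in the quenched model too. The argument also uses the pinning lemma~\cite{Mon,RT}, and the Aizenman-Sims-Starr scheme~\cite{ASS} with a reservoir of cavities as in~\cite{CP}. For the lower bound, trial magnetizations are rounded to spins one at a time, with almost no loss of Bethe free energy. This is related in spirit to correlation rounding for dense models~\cite{Ris,JKR}. A Bethe lower bound was known for ferromagnetic couplings~\cite{Ruo}.

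Section~\ref{s:ens} defines the ensembles and section~\ref{s:RS} states the solution. Sections~\ref{s:up} and~\ref{s:low} prove the two bounds. Section~\ref{s:trans} treats the phase transitions, with two calculations left to the appendices.

\section{Composite ensembles}\label{s:ens}

Spins $\sigma\in\{\pm1\}^N$ have Hamiltonian
\begin{equation}
-\beta\mathcal H(\sigma)=\sum_{e=ij}K_e\sigma_i\sigma_j+\sum_{i<j}\beta J^D_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i\;,
\end{equation}
partition function $Z$, and magnetization $M=N^{-1}\sum_i\sigma_i$.

\subsection{Dense sub-structure}

The $J^D_{ij}$ are independent Gaussians of mean $J_0/N$ and variance $J^2/N$. Write
\begin{equation}
b=\beta J_0\in\mathbb R\;,\qquad t=\beta^2J^2\ge0\;,\qquad g(m)=\tfrac12bm^2+hm\;.
\end{equation}
Up to a constant, the field and the mean coupling contribute $Ng(M)$.

\subsection{Sparse sub-structure}

Each vertex receives an independent number $k$ of half-edges, with $C=\E k>0$ and $\E k^3<\infty$. The half-edges are matched uniformly at random, one being left over if their number is odd. The excess connectivity $\kappa$ has law $P(\kappa=j)=(j+1)P(k=j+1)/C$ and mean $c$. Thus $c=C$ for Poissonian and $c=C-1$ for regular connectivity.

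The couplings $K_e=\beta J^S_e$ are independent, with a common law of bounded support. Write $\theta=\tanh K$ and $\theta_r=\E\theta^r$.

Three standard facts are used. First, the neighborhood of a vertex converges to the corresponding branching tree, and averages of bounded local functions concentrate. Second, the deletion of a half-edge can be coupled so as to alter at most two edges, and so changes $\E\log Z$ by $O(1)$. Third, by bounded differences and Gaussian concentration, $\Var\log Z=O(N)$. It is therefore enough to study $\E\log Z$.

\subsection{Temperature range}

It is assumed throughout that
\begin{equation}\label{HT}
A=\begin{pmatrix}c\,\theta_2&t\\ C\theta_2&t\end{pmatrix}\quad\text{has spectral radius less than }1\;.
\end{equation}
Equivalently, $c\theta_2<1$ and $t\,[1+C\theta_2/(1-c\theta_2)]<1$. This is the condition that the zero-field paramagnet be stable against spin glass order. For Poissonian connectivity it reads $t+C\theta_2<1$, which is $X_2<1$ in~\cite{RS09}. It places no restriction on $b$, $h$ or $\theta_1$.

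\section{Replica symmetric formulation}\label{s:RS}

\subsection{The saddle-point equations}

Let $u(K,x)=\atanh(\tanh K\tanh x)$. Then $|u|\le|K|$, and $\partial_xu$ lies between $0$ and $\theta$. A \emph{solution} consists of a number $\eta$, a law $\pi$ on $\mathbb R$ and a number $q\in[0,1]$ such that
\begin{equation}\label{RS}
x\eqd\eta+\sqrt{tq}\,z+\sum_{j=1}^{\kappa}u(K_j,x_j)\;,\quad
X=\eta+\sqrt{tq}\,z+\sum_{j=1}^{k}u(K_j,x_j)\;,\quad q=\E\tanh^2X\;.
\end{equation}
Here $x,x',x_j$ have law $\pi$, $z$ is standard normal, and the variables on each right hand side are independent. The solution has magnetization $m=\E\tanh X$ and value
\begin{equation}\label{S}
\begin{split}
\cS={}&\E\log2\cosh X-C\,\E\log\cosh u(K,x)\\
&+\frac C2\,\E\log\frac{\cosh K}{1+\theta\tanh x\tanh x'}+\frac t4(1-q)^2-\eta m\;,
\end{split}
\end{equation}
with $K,x,x'$ independent. The paramagnetic solution $\eta=q=x=0$ has value
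\begin{equation}
p_0=\log2+\tfrac C2\,\E\log\cosh K+\tfrac t4\;.
\end{equation}

\begin{theorem}\label{th:main}
For the ensembles of section~\ref{s:ens}, under (\ref{HT}), and for all real $b$ and $h$, $N^{-1}\log Z$ converges in probability and in mean to
\begin{equation}\label{main}
p(b,h)=\max_{\rm solutions}\,[\cS+g(m)]\;.
\end{equation}
The maximum is attained at a solution with $\eta=h+bm$.
\end{theorem}

Condition (\ref{HT}) cannot be relaxed to any larger spectral radius in general. For the regular anti-ferromagnet with $b=h=t=0$ the limit is smaller than $p_0$ as soon as $c\theta_2>1$~\cite{CLMS}.

\begin{corollary}
Assume (\ref{HT}), let $b=h=0$, and restrict $Z$ to $M=m_N$, where $m_N\to m_*\in(-1,1)$. Then $N^{-1}\log Z$ converges in probability to the maximum of $\cS$ over solutions with $m=m_*$.
\end{corollary}

\pf Apply Theorem~\ref{th:main} with $g(M)=-\lambda(M-m_*)^2$, up to a constant, and let $\lambda\to\infty$. Flipping $\delta N$ spins changes energy and entropy by $No_\delta(1)$, because the degrees are uniformly integrable and the dense matrix has bounded norm with high probability. So the penalized free energy approaches the restricted one. On the other side, solutions with $m$ near $m_*$ have bounded $\eta$. They form a compact set on which $\cS$ is continuous, so (\ref{main}) tends to the stated maximum. \done

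\subsection{Dense disorder as a second sparse graph}\label{s:two}

In a \emph{two-color model} each vertex has an independent degree vector $k=(k_1,k_2)$. Half-edges of each color $\gamma$ are matched separately, each color has its own bounded coupling law, and
\[
-\beta\mathcal H=\sum_{e=ij} K_e\sigma_i\sigma_j+Ng(M)\;.
\]
Let $C_\gamma=\E k_\gamma>0$. The vector $\kappa^\gamma$ is obtained by biasing the law of $k$ by $k_\gamma$ and removing one half-edge of color $\gamma$. The analogue of $A$ is
\[
A_{\gamma\gamma'}=\E[\kappa^\gamma_{\gamma'}]\;\E_{\gamma'}[\theta^2]\;.
\]
Solutions are defined as in (\ref{RS}), with $t=0$ and one law $\pi_\gamma$ for each color. In (\ref{S}) the two terms proportional to $C$ are summed over colors.

The model $\mathcal M_D$ is the two-color model whose first color is the sparse sub-structure, and whose second has independent Poisson degrees of mean $D$ and equiprobable couplings $\pm\sqrt{t/D}$. If $t=0$ the second color is omitted. The matrix of $\mathcal M_D$ is entrywise at most that of (\ref{HT}).

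Up to $o(N)$ edges, the second color gives each pair an independent coupling with mean zero, variance $t/N$ and third absolute moment $t^{3/2}/(N\sqrt D)$. The third derivative of $\log Z$ in any coupling is bounded. Replacing these couplings one at a time by Gaussians, as in~\cite{CH}, therefore gives
\begin{equation}\label{dilute}
\limsup_{N\to\infty}N^{-1}\,|\E\log Z-\E\log Z_{\mathcal M_D}|=O(D^{-1/2})\;.
\end{equation}

\section{Cavity method: the upper bound}\label{s:up}

\begin{proposition}\label{p:up}
Consider a two-color model with bounded degrees whose matrix has spectral radius less than $1$. It has a solution with $\eta=h+bm$ such that $\limsup N^{-1}\E\log Z\le\cS+g(m)$.
\end{proposition}

\subsection{A smoothed ensemble}

Fix a large integer $n$. Before the matching, set aside uniformly at random, for each color, $r_\gamma$ \emph{open} half-edges and $r_\gamma^+$ and $r_\gamma^-$ \emph{frozen} ones. An open half-edge carries no interaction. A frozen half-edge of sign $\pm$ at vertex $i$ adds $\pm K\sigma_i$ to $-\beta\mathcal H$, with a fresh coupling of its color. Add also $w_1M+w_2M^2/2$.

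The coordinates of $w=(r_\gamma,r^\pm_\gamma,w_1,w_2)$ are independent and uniform in $[n,2n]$, the $r$'s being integers. These changes alter $\E\log Z$ by $O(n)$. The exponentially unlikely event that there are too few half-edges is ignored.

Let $\nu$ be the Gibbs measure. A \emph{cavity} of color $\gamma$ is the vertex of a uniformly chosen open half-edge of that color. The sign $\approx$ denotes equality up to an error whose mean absolute value vanishes when $N\to\infty$ and then $n\to\infty$. Three properties of the ensemble are needed.

\emph{(i) Stability.} A bounded shift of $w$ changes the law of the system by $O(1/n)$ in total variation. Multiplying $\nu$ by $\exp\{\pm(bM+\sum_jK_j\sigma_{i_j})\}$, for boundedly many cavities $i_j$ and fresh couplings, is such a shift: $w_1$ changes by $\pm b$, and some open half-edges become frozen.

\emph{(ii) Pinning.} A probe consists of a uniform vertex and one cavity of each color. Draw $\ell$ uniformly from $\{1,\dots,\lceil\sqrt n\rceil\}$, take $\ell$ independent probes, and let $\alpha$ be the values of their spins. Let $H_\ell$ be the mean entropy of the spins of a further probe given $\alpha$. It decreases with $\ell$ and is at most $\log8$.

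Given $\alpha$, the mean mutual information between one further probe and $j$ others is $H_\ell-H_{\ell+j}$. Its average over $\ell$ is $O(j/\sqrt n)$. By Pinsker's inequality, the spins at any bounded number of cavities and uniform vertices are asymptotically independent given $\alpha$. In particular $\Var_\nu(M|\alpha)\approx0$. When boundedly many random half-edges or vertices are altered, the probes can be kept the same, and avoid them, with probability $\approx1$.

\emph{(iii) Removal of a vertex.} In a system of $N+1$ vertices, let $0$ be a uniform vertex or a cavity of color $\gamma$. Up to an error $\approx0$ in total variation, the system is obtained from a smoothed system $\nu$ on $N$ vertices by joining $0$ to $k$, respectively $\kappa^\gamma$, cavities $i_j$. Its Gibbs weight is proportional to
\begin{equation}\label{cav}
\nu(\sigma)\exp\Big\{\sigma_0\Big(h+bM+\sum_jK_j\sigma_{i_j}\Big)+O(n/N)\Big\}\;.
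\end{equation}
Indeed, with probability $1-O(n/N)$ the half-edges of $0$, apart from the selected open one, are matched to other vertices. On removing $0$, their partners become uniformly placed open half-edges. Expanding $(N+1)g$ gives the term $\sigma_0(h+bM)$ and replaces $w_2$ by $w_2-b$. The resulting shift of $w$ is removed by (i).

\subsection{Contraction}

For a vertex $i$ outside the probes put $y_i(\alpha)=\nu(\sigma_i|\alpha)$ and $x_i(\alpha)=\atanh y_i(\alpha)$. The fields $x_i$ are uniformly bounded for large $N$. Define
\begin{equation}\label{Lam}
\Lambda(i)=\nu(x_i|\sigma_i=+)-\nu(x_i|\sigma_i=-)=\frac{2\Cov_\nu(x_i,y_i)}{1-\nu(\sigma_i)^2}\ \ge\ 2\Var_\nu(y_i)\;,
\end{equation}
and $\Lambda(i)=0$ on the probes. This bounded quantity is half the symmetrized relative entropy between the laws of $\alpha$ given $\sigma_i=+$ and $\sigma_i=-$.

\begin{lemma}\label{l:contract}
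$\E\Lambda(i)\approx0$ when $i$ is a cavity or a uniform vertex.
\end{lemma}

\pf Let $\Lambda_\gamma(N)$ be the mean of $\Lambda$ at a cavity of color $\gamma$. Let $0$ be such a cavity among $N+1$ vertices, and use (iii). Given $\sigma_0=\pm$, the other spins have law
\[
\nu^\pm\propto\nu\,\exp\Big\{\pm\Big(bM+\sum_jK_j\sigma_{i_j}\Big)\Big\}\;.
\]
By (ii) and (\ref{cav}),
\begin{equation}\label{x0}
x_0(\alpha)\approx h+b\,\nu(M|\alpha)+\sum_ju\big(K_j,x_{i_j}(\alpha)\big)\;,
\end{equation}
where the $x_{i_j}$ are computed in $\nu$. This holds under $\nu$, and hence under $\nu^\pm$, which have bounded densities. Since $\Lambda(0)=\nu^+(x_0)-\nu^-(x_0)$, the terms of (\ref{x0}) can be treated separately.

The dense term contributes nothing. By (ii) and then (i),
\[
\E\nu^\pm[\nu(M|\alpha)]\approx\E\nu^\pm(M)\approx\E\nu(M)\;.
\]

For the $j$th sparse term write $i=i_j$ and $K=K_j$. For a measure $\nu'$ define
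\[
\Psi^\pm(\nu')=\frac{\nu'[\,u(K,x_i)(1\pm\theta y_i)\,]}{\nu'[1\pm\theta y_i]}\;,
\]
with $x_i,y_i$ computed in $\nu'$. Let $\nu_j^\pm$ be $\nu^\pm$ with the factor $e^{\pm K\sigma_i}$ omitted. By (ii), $x_i(\alpha)$ is asymptotically the same in $\nu_j^\pm$ as in $\nu$. By (i), $\nu_j^\pm$ is again a smoothed system in which $i$ is a cavity, and it is independent of $K$. Hence
\begin{equation}
\E\nu^\pm[u(K,x_i)]\approx\E\Psi^\pm(\nu_j^\pm)\approx\E\Psi^\pm(\nu)\;.
\end{equation}
The two signs now refer to the same measure, and can be compared sample by sample:
\begin{equation}
\Psi^+(\nu)-\Psi^-(\nu)=\frac{2\Cov_\nu(\theta u(K,x_i),y_i)}{1-\theta^2\nu(\sigma_i)^2}\le\theta^2\Lambda(i)\;.
\end{equation}
The inequality holds because $\tanh x$ and $\theta^2x-\theta u(K,x)$ are both nondecreasing in $x$.

Summing over $j$ gives $\Lambda_\gamma(N+1)\le\sum_{\gamma'}A_{\gamma\gamma'}\Lambda_{\gamma'}(N)$, up to an error $\approx0$. The finite nonnegative vector $\bar\Lambda=\limsup_n\limsup_N\Lambda(N)$ thus satisfies $\bar\Lambda\le A\bar\Lambda$, and vanishes. For a uniform vertex the same calculation gives the bound $\sum_\gamma C_\gamma\E_\gamma[\theta^2]\Lambda_\gamma(N)\approx0$. \done

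By (\ref{Lam}), conditioning on $\alpha$ has asymptotically no effect on the magnetization of a cavity or a uniform vertex. Combined with (ii), this shows that boundedly many such spins are asymptotically independent under $\nu$ itself, and that $\Var_\nu M\approx0$.

\subsection{Saddle point and free energy}

Let $\omega=((\pi_\gamma),m)$, where $m=\nu(M)$ and $\pi_\gamma$ is the empirical law of $\atanh\nu(\sigma_i)$ over the open half-edges of color $\gamma$. This is a random point of a compact space. Let $T\omega$ be the result of one iteration of the saddle-point equations with $\eta=h+bm$, the new magnetization being $\E\tanh X$. The map $T$ is continuous.

Take two cavities $0,0'$ of color $\gamma$ among $N+2$ vertices, and remove both as in (iii). By the independence just proved, the removal leaves $\omega$ asymptotically unchanged. By (\ref{cav}), the fields $x_0=\atanh\langle\sigma_0\rangle$ and $x_{0'}=\atanh\langle\sigma_{0'}\rangle$ are, given the smaller system, asymptotically independent with law $(T\omega)_\gamma$. So for every continuous $f$,
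\[
\E\big[\pi_\gamma(f)-(T\omega)_\gamma(f)\big]^2\approx
\E\big[f(x_0)-(T\omega)_\gamma(f)\big]\big[f(x_{0'})-(T\omega)_\gamma(f)\big]\approx0\;.
\]
Two uniform vertices give the same conclusion for $m$. Every limit law of $\omega$ is therefore carried by solutions with $\eta=h+bm$.

Let $F_N(w)$ be the mean of $\log Z$ at fixed $w$. It is Lipschitz in $w$, uniformly in $N$ and $n$. By (i), $\E[F_N(w+\delta)-F_N(w)]$ is then additive in bounded shifts $\delta$, up to $O(1/n)$. Lowering $r_\gamma$ by two joins two cavities $i,i'$ by an edge.

Now remove the last vertex from a system of size $N+1$. Conditioning its half-edges to be matched to other vertices costs $O(n/N)$, since any that are not can be exchanged with random half-edges at bounded cost. The removal raises each $r_\gamma$ by $k_\gamma$ and lowers $w_2$ by $b$. Therefore
\begin{align*}
\E[F_{N+1}-F_N]\approx{}&\E\log\nu\Big[2\cosh\Big(h+bM+\sum_jK_j\sigma_{i_j}\Big)\Big]\\
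&-\sum_\gamma\frac{C_\gamma}2\,\E_\gamma\log\nu\big[e^{K\sigma_i\sigma_{i'}}\big]+\E\log\nu\big[e^{-bM^2/2}\big]\;.
\end{align*}
The Gibbs averages factorize. Since
\[
\sum_{s=\pm1}e^{s\eta}\prod_j(1+s\tanh u_j)=\frac{2\cosh(\eta+\sum_ju_j)}{\prod_j\cosh u_j}\;,
\]
every limit of the right hand side is an average of $\cS+g(m)$ over solutions with $\eta=h+bm$. Summing over $N$ and letting $n\to\infty$ proves Proposition~\ref{p:up}.

\subsection{Return to the composite model}

In $\mathcal M_D$, delete all half-edges at vertices whose degree exceeds a cutoff. As the cutoff grows, the change in $N^{-1}\E\log Z$ vanishes and the matrix converges. The solutions given by Proposition~\ref{p:up} have $|\eta|\le|h|+|b|$ and bounded $u$. A subsequence of them therefore converges, together with its value, to a solution of $\mathcal M_D$.

Next let $D\to\infty$. The second color is Poissonian, so $\pi_2$ is the law of $X$. Its contribution to the fields is a Poisson sum of symmetric terms of size $O(D^{-1/2})$, with total variance $t\,\E\tanh^2X+O(1/D)$. Along a subsequence this converges to $\sqrt{tq}\,z$, and the limit solves (\ref{RS}). The terms of the second color in $\cS$ tend to
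\[
-\tfrac12tq+\tfrac14t+\tfrac14tq^2=\tfrac14t(1-q)^2\;.
\]
With (\ref{dilute}), this gives $\limsup N^{-1}\E\log Z\le\cS+g(m)$ for a solution of (\ref{RS}) with $\eta=h+bm$.

\section{Belief propagation: the lower bound}\label{s:low}

\subsection{The Bethe functional}

Let $s_0(m)$ be the entropy of a spin of mean $m$. Let $e_K(m,m')$ be the maximum of $K\E[\sigma\sigma']-I(\sigma;\sigma')$ over pairs of spins with means $m,m'$, where $I$ is the mutual information. On a multigraph without loops define, for $\vec m\in[-1,1]^N$,
\begin{equation}
\cB(\vec m)=\sum_is_0(m_i)+\sum_{e=ij}e_{K_e}(m_i,m_j)+Ng\Big(\frac1N\sum_im_i\Big)\;.
\end{equation}
On $\{\pm1\}^N$ this equals $-\beta\mathcal H$. Loops in the random graphs add only a constant of mean size $O(1)$, and are ignored.

For $|m|,|m'|<1$ the optimal pair has law proportional to $e^{K\sigma\sigma'+x\sigma+x'\sigma'}$ for some $x,x'$. With $u=u(K,x)$ and $u'=u(K,x')$, one has $m=\tanh(x+u')$, $m'=\tanh(x'+u)$ and
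\begin{equation}\label{eK}
e_K=\log\frac{\cosh K}{(1+\theta\tanh x\tanh x')\cosh u\cosh u'}+u'm+um'\;,\qquad\partial_me_K=u'\;.
\end{equation}
The correlation coefficient $\rho$ of this pair satisfies $\rho^2=\partial_xu\;\partial_{x'}u'\le\theta^2$.

The function $e_K+s_0(m)+s_0(m')$ is the Legendre transform of the log partition function of the pair. Its Hessian is thus minus the inverse covariance matrix, which gives
\[
\partial_m^2e_K=-\frac{\rho^2}{(1-\rho^2)(1-m^2)}\;.
\]
Since $s_0''=-1/(1-m^2)$ and $\theta^2/(1-\theta^2)=\sinh^2K$,
\begin{equation}\label{convex}
m\mapsto e_K(m,m')-\sinh^2\!K\;s_0(m)\quad\text{is convex on }[-1,1]\;.
\end{equation}
This holds also for $m'=\pm1$, where $e_K$ is linear.

\subsection{Rounding}

Let $B_R(i)$ be the ball of radius $R$ about $i$. Call $R$ admissible if $R=0$ or $B_{R+1}(i)$ is a tree. With $K_*=\max_e|K_e|$, put
\begin{equation}
\epsilon_i=\min_{R\ \rm admissible}\Big\{\cosh^2\!K_*\sum_{\rm paths}\ \prod_{e\in\rm path}\theta_e^2+\frac{|b|\,|B_R(i)|^2}{2N}\Big\}\;,
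\end{equation}
where the sum is over self-avoiding paths of length $R+1$ from $i$.

\begin{proposition}\label{p:round}
On any multigraph without loops, with couplings of any sign, $\log Z\ge\cB(\vec m)-\sum_i\epsilon_i$ for every $\vec m\in[-1,1]^N$.
\end{proposition}

\pf Fix $i$ and its optimal $R$. Let $\tau$ be the Markov field on the tree $B_R(i)$ with means $m_j$ and optimal pair laws. For $s=\pm1$ let $\tau_s=\tau(\sigma_i=s)$. When $\tau_s>0$ define $m_j^s=\tau(\sigma_j|\sigma_i=s)$ in the ball, and $m_j^s=m_j$ outside it. Then $m_i^s=s$ and $\sum_s\tau_s\vec m^s=\vec m$, so coordinates already equal to $\pm1$ do not move. We claim that
\begin{equation}\label{step}
\cB(\vec m)\le s_0(m_i)+\sum_s\tau_s\cB(\vec m^s)+\epsilon_i\;.
\end{equation}

The vertex and edge terms inside the ball add up to the entropy of $\tau$ plus its mean of $\sum K_e\sigma\sigma'$. By the chain rule this equals $s_0(m_i)$ plus the average of the same quantity for the conditioned measures. These are again Markov on the tree, so their contributions are at most the corresponding terms of $\cB(\vec m^s)$. Nothing is lost inside the ball.

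On an edge $e$ leaving the ball from a vertex $j$, only $m_j$ moves. By (\ref{convex}) the loss is at most $\sinh^2K_e\;I_\tau(\sigma_i;\sigma_j)$. The mutual information of two spins is at most their squared correlation coefficient. Correlation coefficients multiply along a binary Markov chain, so this is at most $\prod\theta^2$ over the path from $i$ to $j$. Summing over $e$ gives the first term of $\epsilon_i$.

The function $g$ is quadratic, and the mean of its argument is preserved. Its loss is at most $|b||B_R(i)|^2/(2N)$. This proves (\ref{step}).

Apply (\ref{step}) for $i=1,\dots,N$ in turn. At each step use $s_0(m_i)+\sum_s\tau_sa_s\le\log\sum_se^{a_s}$. Since $\cB=-\beta\mathcal H$ on spin configurations, the proposition follows. \done

In $\mathcal M_D$, the choice $R=0$ bounds $\epsilon_i$ by a multiple of the degree plus $|b|/2N$, so the $\epsilon_i$ are uniformly integrable. On the limiting tree the mean of the sum over paths is $O(\|A^R\|)$, which tends to zero by (\ref{HT}). Hence $\E\sum_i\epsilon_i=o(N)$, and
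\begin{equation}\label{lowB}
\E\log Z_{\mathcal M_D}\ge\E\cB(\vec m)-o(N)
\end{equation}
for any $\vec m$, which may depend on the sample.

\subsection{Trial magnetizations}

Fix any solution $(\eta,\pi,q)$ of (\ref{RS}). On $\mathcal M_D$ start from independent messages $x^{(0)}_{i\to j}$, with law $\pi$ on the first color and the law of $X$ on the second. Iterate
\[
x^{(r+1)}_{i\to j}=\eta+\sum_{l\in\partial i\setminus j}u(K_{il},x^{(r)}_{l\to i})\;,\qquad
m_i=\tanh\Big(\eta+\sum_{l\in\partial i}u(K_{il},x^{(R)}_{l\to i})\Big)\;.
\]
Limits are taken in the order $N\to\infty$, $D\to\infty$, $R\to\infty$.

After the first limit the messages entering a vertex are independent. After the second, by the central limit theorem and (\ref{RS}), their laws are the same at every step. Let $\delta^{(r)}_\gamma$ be the upper limit of $\E(x^{(r+1)}-x^{(r)})^2$ on color $\gamma$.

The increments of $u$ have mean zero on the second color, by symmetry of the couplings. On the first color their mean vanishes in the limit, because the laws are stationary. Cross terms therefore disappear, and $|\partial_xu|\le|\theta|$ gives $\delta^{(r+1)}\le A\delta^{(r)}$. So $\delta^{(R)}\to0$.

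On an edge $ij$ one has $m_i=\tanh(x_{i\to j}^{(R+1)}+u(K,x_{j\to i}^{(R)}))$, and the messages in the two directions are independent of each other and of $K$. The first color thus contributes to $\E\cB/N$ the mean of (\ref{eK}) times $C/2$, with $x,x'$ independent of law $\pi$.

For the second color use the uniform expansions
\begin{gather*}
e_K(m_i,m_j)=Km_im_j+\tfrac12K^2(1-m_i^2)(1-m_j^2)+O(K^3)\;,\\
m_i=\tanh x^{(R+1)}_{i\to j}+K\big(1-\tanh^2x^{(R+1)}_{i\to j}\big)\tanh x^{(R)}_{j\to i}+O(K^2)\;.
\end{gather*}
Averaging over the sign of $K$ and multiplying by $D/2$ gives, in the limit, $tq(1-q)+t(1-q)^2/4$.

The vertex terms tend to $\E[\log2\cosh X-X\tanh X]$. Gaussian integration by parts and size-biasing give
\[
\E[X\tanh X]=\eta m+tq(1-q)+C\,\E[u'\tanh(x+u')]\;.
\]
Adding these contributions, $\E\cB/N\to\cS+g(m)$. By (\ref{lowB}) and (\ref{dilute}), $\liminf N^{-1}\E\log Z\ge\cS+g(m)$ for every solution. Together with section~\ref{s:up}, this proves Theorem~\ref{th:main}. \done

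\section{High temperature phase transitions}\label{s:trans}

Set $h=0$ and vary $b$ with the other parameters fixed. The function $p(b)$ is convex and nondecreasing, and $p\ge p_0$ by Theorem~\ref{th:main}. Where it is differentiable, $2p'(b)=\lim\E\langle M^2\rangle$. The paramagnetic phase ends at
\[
b_c=\sup\{b:p(b)=p_0\}\;.
\]
The transition is \emph{continuous} if $p'(b_c+)=0$, and \emph{discontinuous} if $p'(b_c+)>0$. A linear analysis would place it at
\begin{equation}
b_{\rm lin}=\frac1\chi=\frac{1-c\theta_1}{1+(C-c)\theta_1}\;.
\end{equation}
The denominator is positive in all the cases below, since $c\ge C-1$.

\subsection{Poissonian and general connectivity}

For $c\theta_1\ne1$, the linear response to a field is described by
\begin{equation}\label{lin}
Y\eqd1+\sqrt{t\,\E L^2}\,z+\sum_{j=1}^\kappa Y_j\tanh K_j\;,\qquad
L=1+\sqrt{t\,\E L^2}\,z+\sum_{j=1}^kY_j\tanh K_j\;.
\end{equation}
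The moments of $Y$ and $L$ follow, order by order, from linear equations. Define
\begin{equation}\label{Q}
Q=\frac C4\theta_2(\E Y^2)^2+\frac C3\theta_3\,\E Y\,\E Y^3+\frac C{12}\theta_4\,\E Y^4+\frac t4(\E L^2)^2-\frac1{12}\E L^4\;.
\end{equation}

\begin{theorem}\label{th:order}
Assume (\ref{HT}), and that all moments of $k$ are finite.

(a) Suppose that $k$ is Poissonian and $C\theta_1\neq1$, or that $k$ is a mixture of Poisson variables and $\theta_1\le0$. Then $b_c=b_{\rm lin}$ and the transition is continuous.

(b) For any law of $k$, suppose that $\theta_1\le0$ and $Q>0$. Then $1\le b_c<b_{\rm lin}$ and the transition is discontinuous.
\end{theorem}

\pf Appendix~\ref{a:exp} constructs, for small $\eta$, solutions with
\begin{equation}\label{exp}
m=\chi\eta+O(\eta^3)\;,\qquad\cS+\eta m=p_0+\tfrac12\chi\eta^2+Q\eta^4+o(\eta^4)\;.
\end{equation}
As $\chi\eta^2/2-\eta m+m^2/(2\chi)=O(\eta^6)$, Theorem~\ref{th:main} gives
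\begin{equation}\label{lowp}
p(b)\ge p_0+\tfrac12(b-b_{\rm lin})m^2+Q\eta^4+o(\eta^4)\;.
\end{equation}
Hence $b_c\le b_{\rm lin}$, and the inequality is strict if $Q>0$.

Let $Z_m$ be the contribution to $Z$ of configurations with $M=m$. Appendix~\ref{a:ann} shows that, with high probability and uniformly in $m$,
\begin{equation}\label{ann}
\frac1N\log Z_m-p_0\le o(1)+
\begin{cases}
\frac12(b-b_{\rm lin})m^2-\frac1{20}m^4&\text{in case (a)},\\[2pt]
\min\{\frac12(b-b_{\rm lin})m^2+a_0m^4,\ \frac12(b-1)m^2\}&\text{in case (b)},
\end{cases}
\end{equation}
for a constant $a_0>0$. In case (a) it follows that $p(b)-p_0\le\frac54(b-b_{\rm lin})_+^2$, which proves the claim.

In case (b), $b_c\ge1$. Choose $b'\in(b_c,b_{\rm lin})$ and $m_0^2=(b_{\rm lin}-b')/(2a_0)$. For $b_c<b<b'$, configurations with $|M|\le m_0$ contribute at most $p_0<p(b)$. So $Z$ is dominated by $|M|>m_0$, and $p'(b_c+)\ge m_0^2/2$. \done

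Exact regularity is not needed for a discontinuous transition. For example, take $t=0$, $\theta=-1/2$, and connectivities $3$ and $4$ equally likely. Then $c\theta_2=9/14$ and $(1-c\theta)^4Q\simeq0.07$. Since $Q$ is continuous in the moments that define it, the discontinuity also survives weak disorder in the sparse and the dense couplings.

\subsection{Regular connectivity}

For the regular F-AF and AF-F models the classification is complete.

\begin{theorem}\label{th:regular}
Let $k=C\ge3$ and $t=0$, and let all sparse couplings equal $K$, with $(C-1)\theta^2<1$. Put $\lambda=1-e^{-4K}$ and
\begin{equation}
f(v)=\frac1{1-v}\Big[\frac C2\sqrt{\frac{1-\lambda}{1-\lambda v}}-\frac{C-2}2\Big]\;,\qquad
G(v)=2\int_0^1(1-r)f(r^2v)\,dr\;.
\end{equation}
Then
\begin{equation}\label{regp}
p(b)=p_0+\tfrac12\max_{0\le v\le1}v\,[b-G(v)]\;,\qquad b_c=\min_{0\le v\le1}G(v)\;.
\end{equation}
The transition is discontinuous, with $b_c<b_{\rm lin}$, if
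\begin{equation}\label{tri}
C\theta^2(3+\theta)>(1+\theta)^3\;.
\end{equation}
Otherwise it is continuous and $b_c=b_{\rm lin}$.
\end{theorem}

\pf Any solution has $\Var x\le(C-1)\theta^2\Var x$, so $x$ is deterministic. With $y=\tanh x$,
\[
m=\frac{(1+\theta)y}{1+\theta y^2}\;,\qquad\eta=\atanh y-(C-1)\atanh(\theta y)\;.
\]
There is thus exactly one solution for each $m\in(-1,1)$. By (\ref{eK}), $\cS=s_0(m)+\frac C2e_K(m,m)$, which is continuous on $[-1,1]$, and $d\cS/dm=-\eta$. Differentiating, and using
\[
1-\lambda m^2=\Big(\frac{1-\theta y^2}{1+\theta y^2}\Big)^2\;,
\]
gives $d\eta/dm=f(m^2)$. So $\cS=p_0-m^2G(m^2)/2$, and Theorem~\ref{th:main} gives (\ref{regp}). Moreover
\[
f(0)=G(0)=b_{\rm lin}\;,\qquad f'(0)=1-\frac{C\theta^2(3+\theta)}{(1+\theta)^3}\;.
\]

If $f'(0)<0$, the minimum of $G$ is below $G(0)$ and is attained at some $v_*>0$. Then $p'(b_c+)\ge v_*/2$.

Suppose $f'(0)\ge0$. For $K>0$, the bracket in $f$ has positive Taylor coefficients beyond the constant term. The coefficients of $f$ are their partial sums, so they increase strictly, and $f$ is strictly increasing. For $K\le0$ write
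\[
f(v)=\frac1{1-v}+\frac{C|\lambda|}{2\xi(\xi+e^{-2K})}\;,\qquad\xi=\sqrt{1+|\lambda|v}\;.
\]
The last term is a convex decreasing function of the concave function $\xi$. So $f$ is strictly convex, and again strictly increasing. In both cases $G$ is strictly increasing. Hence $b_c=G(0)$, and the maximizer in (\ref{regp}) tends to zero as $b\downarrow b_c$. \done

The function $\theta^2(3+\theta)/(1+\theta)^3$ has derivative $6\theta/(1+\theta)^4$. At $(C-1)\theta^2=1$, the left side of (\ref{tri}) exceeds the right by $2(1-\theta)>0$. So for every $C\ge3$ there is exactly one tricritical point of each sign above the spin glass temperature. For $C=3$ they are at $\theta\simeq-0.233$ and $\theta\simeq0.631$, while the spin glass instability is at $|\theta|\simeq0.707$. In both regular models the ferromagnetic line is discontinuous as it approaches the spin glass temperature. For the AF-F model this corrects the expectation of~\cite{RS09}.

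\section{Summary}

Above the zero-field spin glass temperature, the composite ensembles of section~\ref{s:ens} are solved by the replica symmetric equations, whatever the field and the bias of the couplings. When these equations have several solutions, the one of lowest free energy is selected. The same matrix $A$ controls the contraction of the cavity step, the loss in rounding and the convergence of belief propagation, which is why the upper and lower bounds hold in the same range.

The order of the ferromagnetic transition does depend on the connectivity profile. It has been determined for Poissonian connectivity with $C\theta_1\ne1$, for Poisson mixtures with $\theta_1\le0$, and for regular connectivity with non-random coupling strengths. For other profiles with $\theta_1\le0$, the condition $Q>0$ is sufficient for a discontinuity, and is not claimed to be necessary. Nothing has been proved here below the spin glass temperature.

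\appendix

\section{Weak field expansion}\label{a:exp}

Assume (\ref{HT}), $c\theta_1\ne1$, and that $k$ has all moments. For real $\eta$ and $\bar u$, replace each $u_j$ in (\ref{RS}) by $u_j-\E u+\bar u$. This defines a map on pairs $(\pi,\sqrt q)$.

Couple two inputs optimally. The vector formed by their squared Wasserstein distance and $(\sqrt q-\sqrt{q'})^2$ is then multiplied by at most $A$. So the map is a contraction in a weighted metric. Its unique fixed point is Lipschitz in $(\eta,\bar u)$, and trivial at the origin. With $\varepsilon=|\eta|+|\bar u|$, both $\|x\|_2$ and $\sqrt q$ are $O(\varepsilon)$.

Expand $\E x^r$, first for $r=4$ and then for $r=6$, and separate the terms that contain the $r$th power of a single $u_j$. Since $\theta_r\le\theta_2$,
\[
\|x\|_r^r\le c\theta_2\|x\|_r^r+O\big(\varepsilon\|x\|_r^{r-1}+\varepsilon^r\big)\;.
\]
Hence $\|x\|_6$ and $\|X\|_6$ are $O(\varepsilon)$, and $\E u=\theta_1(\eta+c\bar u)+O(\varepsilon^3)$.

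Put $\mu_0=\eta/(1-c\theta_1)$. For small $\eta$, the intermediate value theorem gives $\bar u=\theta_1\mu_0+O(\eta^3)$ with $\E u=\bar u$. This is a solution of (\ref{RS}). With $y=\tanh x$, it has $\E y=\mu_0+O(\eta^3)$ and $m=\chi\eta+O(\eta^3)$.

As $\eta\to0$, any limit of the laws of $y/\eta$ and $X/\eta$ solves (\ref{lin}). The solution of (\ref{lin}) with finite variance is unique, by the same contraction. Moments up to order four therefore converge.

Write $a_j=y_j\tanh K_j$ and $L_\eta=\eta+\sqrt{tq}\,z+\sum_{j\le k}a_j$. Then
\[
X=L_\eta+\tfrac13\sum_ja_j^3+O\Big(\sum_j|a_j|^5\Big)\;,\qquad-\log\cosh u_j=\tfrac12\log(1-a_j^2)\;.
\]
Expand $\cS+\eta m-p_0$ with remainder $O(\eta^6)$. In the second order terms, $q$ and $\E y^2$ cancel, leaving $\Phi(\E y)$, where
\begin{equation}\label{Phi}
\Phi(\mu)=\tfrac12\eta^2+C\theta_1\eta\mu-\tfrac12C\theta_1(1-c\theta_1)\mu^2\;.
\end{equation}
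This function is stationary at $\mu_0$, with $\Phi(\mu_0)=\chi\eta^2/2$. So $\Phi(\E y)=\chi\eta^2/2+O(\eta^6)$. The fourth order terms are
\[
\E\Big[-\frac{L_\eta^4}{12}+\frac{L_\eta}3\sum_ja_j^3-\frac14\sum_ja_j^4\Big]+\frac C4\theta_2(\E y^2)^2+\frac t4q^2\;.
\]
By size-biasing, $\eta^{-4}\E[L_\eta\sum_ja_j^3]\to C(\theta_3\E Y\,\E Y^3+\theta_4\E Y^4)$. The fourth order terms thus equal $Q\eta^4+o(\eta^4)$, which proves (\ref{exp}).

\section{Annealed bounds}\label{a:ann}

Write $e^{K\sigma\sigma'}=\cosh K\,(1+\theta\sigma\sigma')$, and take out the factor $\prod_e\cosh K_e$, whose logarithm obeys the law of large numbers. The rest is bounded by its first moment and Markov's inequality. The first moment replaces $\theta$ by $\theta_1$, and gives $e^{Nt/4+O(1)}$ for the dense disorder. Below, $\eta=m/\chi$ and $\mu_0=\eta/(1-c\theta_1)$, and terms $o(1)$ are omitted.

\subsection{Poisson mixtures}

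Let $k_i$ be Poissonian with random mean $W_i$, so that $C=\E W$ and $c=\E W^2/C$. Given the $W_i$ and the number of half-edges, the endpoints of the edges are independent and drawn proportionally to $W_i$. Put $\mu=\sum W_i\sigma_i/\sum W_i$. The edges contribute the exponent
\[
\tfrac C2\log(1+\theta_1\mu^2)\le\tfrac12C\theta_1\mu^2\;.
\]
For constant $W$, $\mu=m$, and $s_0(m)\le\log2-m^2/2-m^4/12$ gives (\ref{ann}).

For general $W$ and $\theta_1\le0$, use $\theta_1\mu^2/2\le\theta_1(\mu_0\mu-\mu_0^2/2)$ and a Chernoff bound on $M=m$. This gives
\[
N^{-1}\log Z_m-p_0\le\tfrac12bm^2-\eta m-\tfrac12C\theta_1\mu_0^2+\E\log\cosh(\eta+\theta_1\mu_0W)\;.
\]
If $\log\cosh x$ is replaced by $x^2/2$, the last two terms add up to $\Phi(\mu_0)$, and the total is $(b-b_{\rm lin})m^2/2$. The function $x^2/2-\log\cosh x$ is convex, and $\E(\eta+\theta_1\mu_0W)=m$. The replacement therefore overestimates by at least $m^2/2-\log\cosh m\ge m^4/20$. This proves (\ref{ann}) in case (a).

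\subsection{General connectivity with $\theta_1\le0$}

Now let $\mu=\sum k_i\sigma_i/\sum k_i$. If the half-edges carried independent spins of mean $y$, each edge would have mean weight $1+\theta_1y^2$. Conditioning on their average being $\mu$ shows that the edges contribute an exponent of at most
\[
\tfrac C2\log(1+\theta_1y^2)+C\,\mathrm{KL}(\mu\|y)\;,
\]
where $\mathrm{KL}$ is the relative entropy between spins of means $\mu$ and $y$. The choice $y=\mu$ shows that the exponent is at most $0$. For small $\mu$, the choice $y=\mu/(1+\theta_1)$ bounds it by
\begin{equation}\label{edgeann}
\frac{C\theta_1\mu^2}{2(1+\theta_1)}+O(\mu^4)\;.
\end{equation}

For any $\zeta_0,\zeta_1$, the fraction of configurations with given $(m,\mu)$ has exponent at most
\begin{equation}\label{chern}
-\zeta_0m-\zeta_1C\mu+\tfrac12\E(\zeta_0+\zeta_1k)^2\;.
\end{equation}
In particular it is at most $-m^2/2$, which gives the second bound in case (b). It is also at most $-C^2\mu^2/(2\E k^2)$, which is below $-b_{\rm lin}m^2/2$ unless $\mu=O(m)$.

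For $\mu=O(m)$ and $m$ small, add (\ref{edgeann}) and (\ref{chern}) with $\zeta_0=\eta$ and $\zeta_1=\theta_1\mu_0$. The quadratic part is maximal at $\mu=(1+\theta_1)\mu_0$, where it equals
\[
\Phi(\mu_0)-\eta m=-\tfrac12b_{\rm lin}m^2\;.
\]
There are only polynomially many pairs $(m,\mu)$. This gives the first bound in case (b) for small $m$, and enlarging $a_0$ extends it to all $m$.

\end{document}
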